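# Chain Networks with Frozen Weights: Optimal Approximation of Meromorphic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chain networks are known to approximate meromorphic functions when the network may be chosen anew for each precision. We show that one network, grown unit by unit with all earlier weights frozen, is enough. Its outputs converge uniformly on every compact set, poles included. With 2n units it has asymptotically as many correct digits as the best network with n freely chosen units. The factor 2 cannot be lowered. A similar bound, with larger absolute constants, holds for every function that admits rational approximation on a compact set.

**Keywords**
Neural networks, continued fractions, incremental learning, best rational approximation, Newton–Padé approximants

## 1 Introduction

An incremental learning algorithm enlarges a network one unit at a time and never returns to the weights already set. Each step is then cheap, but early choices may be unsuitable for the precision required later. It is natural to ask whether such a network converges, and how much larger it must be than a network optimized as a whole.

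We answer both questions for the chain networks of Neruda and Štědrý, 1997. Their main theorem states that these networks approximate every meromorphic function and represent rational functions exactly. It gives no rate and no number of units. They also propose incremental learning, but its convergence is conditional on the reliability of the adaptation step. Later work has brought universality for linear combinations of continued fractions (Puri et al, 2021) and error bounds for related rational architectures (Boullé et al, 2020; Wang et al, 2026). There, too, the weights depend on the required precision.

A chain with frozen weights is an infinite continued fraction, and the classical obstacle to its convergence is the appearance of spurious poles. Diagonal Padé approximants of a meromorphic function converge in measure and in capacity (Nuttall, 1970; Pommerenke, 1973; see Stahl, 1996 for general interpolation nodes). Yet they may diverge at every point except the origin, even for an entire function (Wallin, 1974).

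The closest results on uniform convergence known to us are those of Lubinsky, 2018, 2019. They give convergent subsequences of multipoint Padé approximants to entire functions that satisfy an exact interpolation hypothesis or are generic in the sense of category. They give convergence of the full sequence when the Taylor coefficients decrease smoothly and rapidly. Greedy Thiele fractions perform well in experiments (Salazar Celis, 2024; Driscoll and Zhou, 2025), and the related AAA method has been proved to converge for Nevanlinna–Pick functions and certain Pólya frequency series (Denisov and Yattselev, 2026).

In this article we treat every function meromorphic in the plane, with no condition on growth, poles or coefficients. We construct one continued fraction whose full sequence of partial fractions converges locally uniformly. It attains the logarithmic rate of best rational approximation on all compact sets of positive capacity at once, using two units per degree (Theorem 10). Fewer units per degree do not suffice (Theorem 11). Finally, we drop meromorphy at the cost of larger constants (Theorem 12).

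## 2 Finite and Infinite Chain Architectures

A hidden unit receives the network input $z\in\mathbb C$ and the output $y$ of its neighbor, and returns $a(z)/(b(z)+y)$. Here $a\not\equiv0$ and $b$ are complex polynomials of degree at most one. A *chain network* with $m$ units and a constant output bias $b_0$ computes

$$F_m=b_0+\cfrac{a_1}{b_1+\cfrac{a_2}{b_2+\cdots+\cfrac{a_m}{b_m}}}.\tag{2.1}$$

**Definition 1** *An* infinite chain *is a bias $b_0$ together with a sequence of units $(a_k,b_k)$, $k\ge1$. Its $m$-th* stage *is the function (2.1).*

Thus $F_{m+1}$ arises from $F_m$ by attaching one unit and changing nothing else.

To measure errors at poles as well as elsewhere we use the chordal distance $\chi$ on the Riemann sphere. For column vectors $\mathbf p,\mathbf q\in\mathbb C^2$ put $[\mathbf p,\mathbf q]=p_1q_2-p_2q_1$, and let $|\cdot|$ be the Euclidean norm. For nonzero vectors,

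$$\chi\Big(\frac{p_1}{p_2},\frac{q_1}{q_2}\Big)=\frac{|[\mathbf p,\mathbf q]|}{|\mathbf p|\,|\mathbf q|}.\tag{2.2}$$

For a compact set $K\subset\mathbb C$ we write $\chi_K(f,g)=\max_K\chi(f,g)$ and $\|f\|_K=\sup_K|f|$. The closed disc $|z|\le R$ is denoted by $D_R$, and $\|\cdot\|_R$ means $\|\cdot\|_{D_R}$.

**Definition 2** *A rational function has* degree *at most $n$ if it is a quotient of two polynomials of degree at most $n$. With $g$ running over these functions, put*

$$\rho_n(f,K)=\inf_g\chi_K(f,g),\qquad \sigma_n(f,K)=\inf_g\|f-g\|_K .$$

Capacity means logarithmic capacity. It is positive, for example, for every set containing a segment.

## 3 Continued Fractions

This section collects the tools needed for the main theorem. To the $k$-th unit we assign a matrix, and to the $m$-th stage a vector:

$$U_k=\begin{pmatrix}0&a_k\\1&b_k\end{pmatrix},\qquad \mathbf c_m=\binom{A_m}{B_m}=U_1\cdots U_m\binom01 .$$

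Then $F_m=b_0+A_m/B_m$, and $A_m,B_m$ have degree at most $m$. If $\mathbf c_m(z)\neq0$, evaluation of the network at $z$ never meets the expression $0/0$. We shall often use the identity $[T\mathbf p,T\mathbf q]=\det T\cdot[\mathbf p,\mathbf q]$.

The first lemma expresses the restriction imposed by frozen weights.

**Lemma 3** *For $k\le m$ the polynomial $[\mathbf c_k,\mathbf c_m]$ has degree at most $m$.*

*Proof.* Up to sign, it is the product of $\det(U_1\cdots U_k)$, of degree at most $k$, and an entry of $U_{k+1}\cdots U_m$, of degree at most $m-k$. □

The next lemma turns a sequence of linear fractional maps into a chain. Regroupings of this kind are classical (Wall, 1948; see the survey by Derevyagin, 2026).

**Lemma 4** *Let $T_1,T_2,\dots$ be $2\times2$ matrices of polynomials of degree at most one, with $\det T_k\not\equiv0$. Suppose that the first row of $T_k$ has the form $\alpha_k(z)\,(1,\gamma_k)$ with a constant $\gamma_k\ne-1$. Then there is an infinite chain with*

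$$\mathbf c_{2k-1}=T_1\cdots T_k\binom11,\qquad \mathbf c_{2k}=T_1\cdots T_k\binom01 .$$

*Proof.* Let $H=\begin{pmatrix}1&0\\1&1\end{pmatrix}$. The matrices $T_1H$ and $H^{-1}T_kH$, $k\ge2$, have first rows $\alpha_k(1+\gamma_k,\gamma_k)$. So each of them can be written as

$$\begin{pmatrix}a&\beta a\\b&c\end{pmatrix}=\begin{pmatrix}0&a\\1&b\end{pmatrix}\begin{pmatrix}0&c-\beta b\\1&\beta\end{pmatrix},$$

where $\beta$ is constant and $a,b,c$ have degree at most one. Take the two factors as $U_{2k-1}$ and $U_{2k}$. Then $U_1\cdots U_{2k}=T_1\cdots T_kH$, and the columns of the left side are $\mathbf c_{2k-1}$ and $\mathbf c_{2k}$. □

We also need three standard estimates.

**Lemma 5** *Let $P$ be a polynomial of degree at most $n$.*

1. *$\|P\|_R\le R^n\|P\|_1$ for $R\ge1$. This also holds for vector polynomials.*
2. *If $P$ has no zeros in $|z|<3R$, then $\min_{D_R}|P|\ge3^{-n}\|P\|_{3R}$.*
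3. *$\|E\|_1\|P\|_1\le3^n\|EP\|_3$ for every entire function $E$.*

*Proof.* Part 1 is the maximum principle for $z^nP(1/z)$. Part 2 holds because $|z-a|\ge|\xi-a|/3$ whenever $|z|\le R$ and $|\xi|\le3R\le|a|$. For part 3, replace each factor $z-a$ of $P$ with $|a|<3$ by $(9-\bar az)/3$. The resulting polynomial $\tilde P$ has the same modulus as $P$ on $|z|=3$ and no zeros inside. By part 2,

$$3^{-n}\|P\|_3\|E\|_1\le\|E\tilde P\|_1\le\|E\tilde P\|_3=\|EP\|_3.\qquad\square$$

For the rest of this section, $f$ is meromorphic in $\mathbb C$ and not rational. Write $f=f_1/f_2$ with entire functions having no common zero, and put $\mathbf f=(f_1,f_2)^T$. There is an entire row vector $\boldsymbol\phi$ with $\boldsymbol\phi\,\mathbf f=1$ (Rudin, 1987, Theorem 15.15).

**Definition 6** *A* normalized pair *is a vector $\mathbf p$ of two polynomials with $\|\mathbf p\|_1=1$. Define $L_n$ by*

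$$e^{-L_n}=\min\big\|[\mathbf p,\mathbf f]\big\|_1,$$

*where the minimum is taken over normalized pairs of degree at most $n$.*

The minimum exists by compactness. It is positive because $f$ is not rational.

The following two lemmas adapt the classical arguments behind convergence in capacity (Nuttall, 1970; Gonchar, 1972, 1973). They control the linearized error $[\mathbf p,\mathbf f]$, but do not exclude spurious poles.

**Lemma 7**

1. *$L_n/n\to\infty$.*
2. *Let $K$ be a compact set of positive capacity. For $n$ in an infinite set, let $\mathbf q_n$ be normalized pairs of degree at most $n+1$ with $\|[\mathbf q_n,\mathbf f]\|_K\le e^{-\ell_n}$, where $\ell_n/n\to\infty$. Then $\|[\mathbf q_n,\mathbf f]\|_R\le e^{-(1-o(1))\ell_n}$ for every $R$.*

*Proof.* Pairs of degree at most $n$ form a space of dimension $2n+2$. Hence $[\mathbf p,\mathbf f]$ vanishes at $0$ to order at least $2n+1$ for some normalized pair. The Schwarz lemma and Lemma 5 give $e^{-L_n}\le R^{-n-1}\|\mathbf f\|_R$ for every $R\ge1$. This proves part 1.

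For part 2 put $E_n=[\mathbf q_n,\mathbf f]$. We may assume that $R\ge1$ and that $K$ lies in $|z|<R$. Let $g$ be the Green function, with pole at infinity, of the unbounded component $\Omega$ of $\mathbb C\setminus K$. Take $S>R$ and put $g_S=\min_{|z|=S}g$. On $|z|=S$ we have $\log|E_n|\le C_Sn$ with some $C_S>0$. The subharmonic function

$$\log|E_n|+\ell_n-(\ell_n+C_Sn)\,g/g_S$$

has a nonpositive upper limit at every boundary point of $\Omega\cap\{|z|<S\}$, so it is nonpositive there. With $\theta=\max_{|z|=R}g/g_S$ we obtain

$$\log\|E_n\|_R\le-(1-\theta)\ell_n+\theta C_Sn .$$

Divide by $\ell_n$, let $n\to\infty$, and then let $S\to\infty$, so that $\theta\to0$. □

**Lemma 8** *There is a nondecreasing sequence $M_n\to\infty$, $M_0\ge3$, depending only on $\mathbf f$, with the following property. Write $n=\lfloor m/2\rfloor$. For each $m$, let $\mathbf q_m$ be a normalized pair of degree at most $\lceil m/2\rceil$ such that $[\mathbf q_m,\mathbf f]$ has at least $m+1$ zeros in $D_{M_n}$, counted with multiplicity. Then for every $R$,*

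$$\big\|[\mathbf q_m,\mathbf f]\big\|_R\le e^{-(1-o(1))L_n}.$$

*Proof.* First fix an integer $M\ge3$ and suppose that $E=[\mathbf q_m,\mathbf f]$ has $m+1$ zeros in $D_M$. Let $W$ be the monic polynomial with these zeros. Let $\mathbf p$ attain the minimum in Definition 6, and put $E_n^*=[\mathbf p,\mathbf f]$ and $N=[\mathbf p,\mathbf q_m]$. Then $\deg N\le m$, and direct expansion gives

$$E\,\mathbf p=E_n^*\,\mathbf q_m-N\,\mathbf f.\tag{3.1}$$

Multiplying by $\boldsymbol\phi$ shows that $N$ interpolates $G=E_n^*\,\boldsymbol\phi\mathbf q_m$ at the zeros of $W$. By Hermite's formula,

$$G(z)-N(z)=\frac1{2\pi i}\int_{|\xi|=3M}\frac{W(z)\,G(\xi)}{W(\xi)(\xi-z)}\,d\xi,\qquad z\in D_M .$$

Here $|W(z)|\le(2M)^{m+1}\le|W(\xi)|$. Therefore

$$\|N\|_3\le\tfrac52\|G\|_{3M}\le\tfrac52\|\boldsymbol\phi\|_{3M}(3M)^{n+1}\|E_n^*\|_{3M}.$$

Together with (3.1), this bounds $\|E\mathbf p\|_3$. One component of $\mathbf p$ has norm at least $1/2$ on $D_1$, so part 3 of Lemma 5 yields

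$$\|E\|_1\le C_M^{\,n+1}\|E_n^*\|_{3M},\tag{3.2}$$

where $C_M$ does not depend on $m$ or $\mathbf q_m$.

By Lemma 7 there are integers $n_4<n_5<\cdots$ such that the right side of (3.2) is at most $e^{-(1-1/M)L_n}$ for $n\ge n_M$. Put $M_n=3$ for $n<n_4$, and $M_n=M$ for $n_M\le n<n_{M+1}$. This proves the assertion for $R=1$. Lemma 7, applied separately to even and odd $m$, extends it to every $R$. □

## 4 Main results

We first identify what a network can do when all its weights are free. The argument is a variant of the Euclidean algorithm.

**Fact 9** *Apart from the constant $\infty$, the functions computed by chain networks with at most $n$ units are exactly the rational functions of degree at most $n$.*

*Proof.* We have already seen that $\deg F_n\le n$. Conversely, constants need no unit. From a nonconstant function subtract a bias different from its value at infinity. We obtain $g=p/q$ with $\deg q\le\deg p\le n$ and $\deg p\ge1$. Write $p=ap_1$ with $\deg a=1$, and divide: $q=bp_1+p_2$, where $\deg b\le1$ and $\deg p_2<\deg p_1$. If $p_2=0$, then $g=a/b$. Otherwise $g=a/(b-1+g_1)$, where $g_1=1+p_2/p_1$ is nonconstant, has degree at most $n-1$, and does not vanish at infinity. Repeat the step with $g_1$. □

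Hence $\rho_n(f,K)$ is the optimal error of networks with at most $n$ units, even if they are designed for this particular $n$ and $K$. The main theorem says that a single chain competes with all these networks.

**Theorem 10** *Let $f$ be meromorphic in $\mathbb C$ and not rational. There is an infinite chain such that, for every compact set $K$ of positive capacity,*

$$\chi_K(f,F_m)\le\rho_{\lfloor m/2\rfloor}(f,K)^{\,1-o(1)}\qquad(m\to\infty).\tag{4.1}$$

*The stage $F_{2n}$ has degree at most $n$, and*

$$\lim_{n\to\infty}\frac{\log\chi_K(f,F_{2n})}{\log\rho_n(f,K)}=1.\tag{4.2}$$

*On every compact set $K$ we have $\chi_K(f,F_m)^{1/m}\to0$, and all sufficiently late stages are evaluated on $K$ without meeting $0/0$.*

The construction borrows two ideas. As in Thiele, 1909, interpolation conditions are removed by linear fractional maps. As in Schur, 1917, the remaining tail is kept bounded on a disc. The new ingredient is that every second node is placed where the tail reaches a threshold modulus. This keeps spurious poles out of a disc and also forces that disc to grow.

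*Proof.* Translations of the variable preserve the class of chains. Adding a constant to the values changes only the bias and distorts $\chi$ by a bounded factor. We may therefore assume $f(0)=0$ and take $b_0=0$. Let $M_k$ be the sequence of Lemma 8.

*Step 1. Construction.* We define matrices $T_k$, radii $r_k$ and entire vectors $\mathbf t_k=(u_k,v_k)^T$ such that the tails $t_k=u_k/v_k$ satisfy

$$\mathbf f=T_1\cdots T_k\,\mathbf t_k,\qquad t_k(0)=0,\qquad |t_k|\le\tfrac12\ \text{ on }D_{r_k},\qquad 4r_k\le M_k.\tag{4.3}$$

The first relation implies that $\mathbf t_k$ vanishes nowhere. It also implies that $t_k$ is nonconstant, since $f$ is not rational. Start with $\mathbf t_0=\mathbf f$ and a sufficiently small $r_0>0$.

Given (4.3), put $s=\min(1,\|t_k\|_{4r_k})>0$. Since $t_k(0)=0$, continuity provides a point $\omega=\omega_{k+1}\in D_{4r_k}$ at which $w=t_k(\omega)$ has modulus $s$. Set

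$$r=r_{k+1}=\begin{cases}2r_k&\text{if }s<1\text{ and }8r_k\le M_k,\\ r_k&\text{otherwise.}\end{cases}\tag{4.4}$$

Then $4r\le M_{k+1}$ and

$$|t_k/w|\le\tfrac12\quad\text{on }D_r.\tag{4.5}$$

For $s=1$ this is contained in (4.3), and for $s<1$ it is the Schwarz lemma in $D_{4r_k}$. In particular $|\omega|>r$. Define

$$\lambda=\frac{5z}{r},\qquad\mu=1-\frac z\omega,\qquad h=\frac\mu\lambda\cdot\frac{t_k}{w-t_k},\qquad\gamma=h(0).\tag{4.6}$$

The function $h$ is holomorphic on $D_r$. On $|z|=r$ we have $|\lambda|=5$, $|\mu|\le2$ and $|t_k/(w-t_k)|\le1$. Hence $\|h\|_r\le2/5$. Cauchy's estimate and (4.5) give

$$|\gamma|=\frac r5\,\Big|\frac{t_k'(0)}w\Big|\le\frac1{10}.$$

Now put

$$v_{k+1}=\frac{v_k-u_k/w}{\mu},\qquad u_{k+1}=\frac{u_k}{w\lambda}-\gamma v_{k+1},\qquad T_{k+1}=\begin{pmatrix}w\lambda&w\gamma\lambda\\ \lambda&\gamma\lambda+\mu\end{pmatrix}.\tag{4.7}$$

Both functions are entire, because $u_k(0)=0$ and $u_k(\omega)=wv_k(\omega)$. Substitution gives $T_{k+1}\mathbf t_{k+1}=\mathbf t_k$ and $t_{k+1}=h-\gamma$. Since $2/5+1/10=1/2$, all of (4.3) holds for $k+1$. We also record that

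$$\det T_{k+1}=w\lambda\mu,\qquad v_{k+1}(0)=v_k(0).\tag{4.8}$$

The matrices satisfy the assumptions of Lemma 4, which supplies our chain. Its vector $\mathbf c_m$ has degree at most $\lceil m/2\rceil$.

*Step 2. The radii tend to infinity.* Otherwise $r_k$ is eventually equal to a constant $r$. As $M_k\to\infty$, rule (4.4) forces $s=1$ at all late steps. At these steps $|w|=1$ and $|\omega|\le4r$, so on the circle $|z|=40r$ we have $|\lambda|=200$ and $|\mu|\ge9$. Let $X_k=\max(\|u_k\|_{40r},\|v_k\|_{40r})$. By (4.7),

$$\|v_{k+1}\|_{40r}\le\tfrac29X_k,\qquad \|u_{k+1}\|_{40r}\le\big(\tfrac1{200}+\tfrac1{45}\big)X_k .$$

Thus $X_k\to0$. But (4.8) gives $X_k\ge|v_k(0)|=|f_2(0)|>0$, a contradiction.

*Step 3. Absence of spurious poles.* In the notation of Step 1,

$$T_{k+1}\binom y1=\binom{w\lambda(y+\gamma)}{\lambda(y+\gamma)+\mu}.$$

If $|y|\le1$ and $|z|\le r_{k+1}/12$, then $|\lambda(y+\gamma)|\le11/24$ and $|\mu|\ge11/12$. Since $|w|\le1$, the vector above is a nonzero multiple of some $(y',1)^T$ with $|y'|\le1$.

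Fix $R\ge1$ and, by Step 2, fix $k$ with $r_k\ge36R$. For $m>2k$ put $j=\lceil m/2\rceil$, and let $y=0$ for even $m$ and $y=1$ for odd $m$. Then

$$\mathbf c_m=T_1\cdots T_k\binom AB,\qquad\text{where}\quad\binom AB=T_{k+1}\cdots T_j\binom y1 .$$

Applying the preceding observation to each factor, we find that $B\ne0$ and $|A/B|\le1$ on $D_{3R}$. By (4.3), $v_k\ne0$ there as well. Moreover,

$$Av_k-Bu_k=\det(T_{k+1}\cdots T_j)\,(yv_j-u_j)$$

vanishes at $0$ to order at least $j-k$. The Schwarz lemma gives $\|A/B-t_k\|_R\le2\cdot3^{k-j}$. Consequently

$$\frac{\mathbf c_m}{B}\longrightarrow T_1\cdots T_k\binom{t_k}1=\frac{\mathbf f}{v_k}\quad\text{uniformly on }D_R .$$

The limit vanishes nowhere on $D_R$. So for large $m$ the ratio $|\mathbf c_m|/|B|$ lies between two fixed positive constants on this disc. Part 2 of Lemma 5, applied to $B$, now gives a constant $\kappa_R>0$ such that

$$\min_{D_R}|\mathbf c_m|\ge\kappa_R\,3^{-j}\,\|\mathbf c_m\|_1>0\qquad\text{for all large }m.\tag{4.9}$$

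This proves the assertion about $0/0$.

*Step 4. The error of the stages.* Keep $j$ and $y$ as above, and let $n=\lfloor m/2\rfloor$. We have

$$[\mathbf c_m,\mathbf f]=\det(T_1\cdots T_j)\,(yv_j-u_j).$$

By (4.8), the determinant has the $2j$ zeros $0,\omega_1,\dots,0,\omega_j$. They lie in $D_{M_n}$, because $|\omega_i|\le M_{i-1}$ and $j\le n+1$. For even $m$ the last factor has a further zero at $0$. In both cases there are at least $m+1$ zeros, so Lemma 8 applies to $\mathbf c_m/\|\mathbf c_m\|_1$. Combining it with (2.2), (4.9) and $L_n/n\to\infty$, we obtain

$$\chi_{D_R}(f,F_m)\le e^{-(1-o(1))L_n}\qquad\text{for every }R.\tag{4.10}$$

In particular, the $m$-th root of the error tends to zero.

*Step 5. Comparison with the best networks.* Let $K$ have positive capacity. We claim that

$$\rho_n(f,K)\ge e^{-(1+o(1))L_n}.\tag{4.11}$$

Otherwise there is an $\eta>0$ such that, for infinitely many $n$, some rational function of degree at most $n$ has error below $e^{-(1+\eta)L_n}$ on $K$. Represent it by a normalized pair $\mathbf p_n$ without common zeros. By (2.2) and Lemma 5,

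$$\|[\mathbf p_n,\mathbf f]\|_K\le C^ne^{-(1+\eta)L_n}.$$

Lemma 7 then gives $\|[\mathbf p_n,\mathbf f]\|_1\le e^{-(1+\eta-o(1))L_n}$, contrary to the definition of $L_n$.

Estimates (4.10) and (4.11) prove (4.1). Since $\deg F_{2n}\le n$, we also have $\rho_n(f,K)\le\chi_K(f,F_{2n})$, and (4.2) follows. □

Next we show that the factor two is a necessary cost of freezing the weights. This remains so even if the best of the first $m$ stages may be selected. The proof follows the telescoping method of Bernstein's inverse theorems, with Lemma 3 as the additional input.

**Theorem 11** *Let $f$ be entire and $\beta>0$. If an infinite chain satisfies $\min_{k\le m}\|f-F_k\|_1\le m^{-\beta m}$ for all large $m$, then $f$ has order at most $1/\beta$. Consequently, for $c>1/2$ no infinite chain satisfies*

$$\min_{k\le m}\chi_{D_1}(e^z,F_k)\le\rho_{\lfloor cm\rfloor}(e^z,D_1)^{\,1-o(1)}\qquad(m\to\infty).\tag{4.12}$$

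*Proof.* Put $N_j=\lfloor e^{\sqrt j}\rfloor$ and $\varepsilon_j=N_j^{-\beta N_j}$. For large $j$ choose a stage $G_j$ of index at most $N_j$ with $\|f-G_j\|_1\le\varepsilon_j$. It has no poles in $D_1$. Write $G_j=P_j/Q_j$ in lowest terms with $Q_j(0)=1$, so that $\|Q_j\|_1\le2^{N_j}$. Cancelling common factors can only lower the degree in Lemma 3. Hence $\Delta_j=P_{j+1}Q_j-P_jQ_{j+1}$ satisfies

$$\deg\Delta_j\le N_{j+1},\qquad\|\Delta_j\|_1\le2\varepsilon_j4^{N_{j+1}}.\tag{4.13}$$

Let $R\ge1$. For every $p>0$, the mean of $|1-x/p|^{-1/2}$ over $x\in[R,2R]$ is less than $6$. Indeed, the integrand is at most $\sqrt2$ if $p\ge4R$. Otherwise it is at most $2\sqrt R\,|x-p|^{-1/2}$, whose mean is at most $4\sqrt2$.

Let $\pi_j(x)$ be the product of $\big|1-x/|\zeta|\big|$ over the zeros $\zeta$ of $Q_j$, padded with ones to $N_j$ factors. Then $|Q_j(z)|\ge\pi_j(|z|)$. By the inequality of arithmetic and geometric means, $\pi_j^{-1/(2N_j)}$ has mean at most $6$. It therefore exceeds $12j^2$ on a fraction at most $1/(2j^2)$ of the interval. These fractions sum to less than one. So there is an $x\in[R,2R]$ such that, for all the indices $j$ under consideration,

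$$|Q_j(z)|\ge(12j^2)^{-2N_j}\qquad(|z|=x).\tag{4.14}$$

We have $\|Q_jf-P_j\|_1\le2^{N_j}\varepsilon_j$ and, by Lemma 5, $\|Q_jf-P_j\|_{x^2}\le C_x^{N_j}$. The three circles theorem bounds $\|Q_jf-P_j\|_x$ by the geometric mean of these two bounds. Since $\log j=o(\log N_j)$, estimate (4.14) shows that $G_j\to f$ on $|z|=x$.

Fix $0<\beta'<\beta$. On the same circle, (4.13) and (4.14) give

$$|G_{j+1}-G_j|\le2\varepsilon_j(8R)^{N_{j+1}}\big(12(j+1)^2\big)^{4N_{j+1}}\le\big(8R\,N_{j+1}^{-\beta'}\big)^{N_{j+1}}.$$

Because $N_{j+1}/N_j\to1$, the last inequality holds for all $j\ge j_1$, with $j_1$ independent of $R$. We may take $j_1$ so large that $N_j$ is strictly increasing from there on. Summing, we get

$$\|f\|_R\le\max_{|z|=x}|G_{j_1}|+\sum_{N\ge1}N^{-\beta'N}(8R)^N .$$

The first term grows at most polynomially in $R$. The series is an entire function of $R$ of order $1/\beta'$. Letting $\beta'\to\beta$ proves the first assertion.

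The diagonal Padé approximant of degree $n$ to $e^z$ has error $O\big(n!^2/((2n)!\,(2n+1)!)\big)$ on $D_1$ (see Baratchart et al, 1995). Thus $\rho_n(e^z,D_1)\le n^{-(2-o(1))n}$. Small chordal and Euclidean errors are comparable here, as $e^z$ is bounded on $D_1$. So (4.12) would give the hypothesis with some $\beta\in(1,2c)$. This is impossible, since $e^z$ has order one. □

So far the target has been meromorphic in the whole plane. With a larger factor in the number of units, no analyticity is needed, and the loss in the error is only a constant. The next theorem covers functions with branch points or natural boundaries, as well as continuous functions on a segment.

**Theorem 12** *Let $f$ be continuous on a compact set $K\subset\mathbb C$, and suppose that the numbers $\sigma_n=\sigma_n(f,K)$ are positive and tend to zero. Then there is an infinite chain with*

$$\|f-F_m\|_K\le9\,\sigma_{\lfloor m/14\rfloor}\qquad\text{for all }m\ge0 .$$

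*No stage meets $0/0$ on $K$.*

*Proof.* We use Euler's idea of converting a series into a continued fraction through the ratios of successive terms, but insert each ratio one factor at a time.

Put $d_{-1}=d_0=0$. Let $d_{k+1}$ be the least integer $d\ge\max(1,2d_k)$ with $\sigma_d\le\sigma_{d_k}/2$. Then

$$\sigma_{d_k}\le2\sigma_d\qquad\text{for }0\le d\le d_{k+1}/2.\tag{4.15}$$

Indeed, if $d_{k+1}=\max(1,2d_k)$, then $d\le d_k$. Otherwise $\sigma_d\ge\sigma_{d_{k+1}-1}>\sigma_{d_k}/2$.

Let $\varepsilon_k=\frac98\sigma_{d_k}$. Choose a rational function of degree at most $d_k$ with error less than $\varepsilon_k$, add the constant $3\varepsilon_k$, and call the result $G_k$. Then $\|f-G_k\|_K<4\varepsilon_k$. The difference $g_k=G_{k+1}-G_k$ has no poles on $K$. It has no zeros there either, since $3(\varepsilon_k-\varepsilon_{k+1})\ge\varepsilon_k+\varepsilon_{k+1}$.

Put $h_0=1$ and $h_{k+1}=-g_k/2$. The denominator of $G_k$ cancels in $g_k/h_k$, so this quotient has degree at most $\nu_k=d_{k-1}+d_k+d_{k+1}$. Factor it as $l_1\cdots l_{\nu_k}$, where each $l_i$ is a quotient of polynomials of degree at most one without zeros on $K$. If $\nu_k>1$, multiply $l_1$ by a small constant and divide $l_{\nu_k}$ by the same constant, so that

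$$\|f-G_k-h_kl_1\cdots l_i\|_K<4\varepsilon_k\qquad(1\le i<\nu_k).\tag{4.16}$$

Block $k$ consists of the maps

$$y\mapsto l_1y,\quad\dots,\quad y\mapsto l_{\nu_k-1}y,\quad y\mapsto l_{\nu_k}(1-y/2).$$

Their upper triangular matrices satisfy Lemma 4 with $\gamma=0$ or $\gamma=-2$. The determinants have no zeros on $K$, which excludes $0/0$. Apply that lemma to the successive blocks, with bias $G_0$.

By induction, the composition of the bias and all maps preceding block $k$ is $y\mapsto G_k+h_ky$. The stages produced by block $k$ are therefore among

$$G_k,\qquad G_k+h_kl_1\cdots l_i\quad(1\le i<\nu_k),\qquad \tfrac12(G_k+G_{k+1}),\qquad G_{k+1}.$$

By (4.16) and the choice of the $G_k$, each has error less than $4\varepsilon_k=\frac92\sigma_{d_k}$. Its index $m$ satisfies

$$m\le2\sum_{i\le k}\nu_i\le\tfrac72\sum_{i\le k}d_{i+1}\le7d_{k+1}.$$

Now use (4.15) with $d=\lfloor m/14\rfloor$. The stage $F_0=G_0$ satisfies the bound as well. □

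## 5 Learning possibilities

The proof of Theorem 10 is an incremental learning rule. Its state is a tail $t_k$ and a radius $r_k$, and one round has three operations.

1. Find a point of $D_{4r_k}$ where $|t_k|=1$. If there is none, take a point of maximum modulus.
2. Update the radius by (4.4), and compute $\gamma$ and the new tail $h-\gamma$ from (4.6).
3. Attach the two units that Lemma 4 assigns to the matrix (4.7).

No best approximation is computed in these operations. The special choice of $M_k$ is needed only for the rate. Steps 1–3 of the proof give locally uniform chordal convergence for any positive nondecreasing sequence $M_k\to\infty$.

The rule can also be read as a choice of interpolation nodes. By Step 4, the linearized error of $F_{2n}$ vanishes at the first $2n+1$ terms of the sequence $0,\omega_1,0,\omega_2,\dots$. Thus $F_{2n}$ is the diagonal Newton–Padé approximant for these nodes, and we obtain a statement independent of networks.

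**Corollary 13** *Every nonrational function meromorphic in $\mathbb C$ has a single sequence of nodes, with repetitions allowed, for which the full sequence of diagonal Newton–Padé approximants converges locally uniformly in the chordal metric. The errors satisfy (4.2) on every compact set of positive capacity.*

## 6 Discussion

For functions meromorphic in the plane, with precision measured by the asymptotic number of correct digits, the worst-case cost of frozen weights is exactly a factor of two in size. Lemma 3 explains the factor. The difference of two unrelated networks with $m$ units can have $2m$ finite zeros, whereas the difference of two distinct stages of index at most $m$ has at most $m$.

The term $o(1)$ in Theorem 10 depends on $f$ and $K$. Our networks have one input and complex weights, and the learning rule assumes exact access to the target. We make no claim about stability under rounding or noise. In the setting of Theorem 12, the best factor in the number of units lies between $2$ and $14$, and we have not determined it.
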